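# A short proof of the residual bound for the Arnoldi-Extrapolation algorithm

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F15; 65F10; 65C40

**Keywords:** PageRank; Krylov subspace; Arnoldi method; Extrapolation; Power method

**Abstract.** The main convergence theorem of Wu and Wei [G. Wu, Y. Wei, An Arnoldi-Extrapolation algorithm for computing PageRank, J. Comput. Appl. Math. 234 (2010) 3196–3212] bounds the residual after one cycle of their algorithm. It assumes that the Google matrix is diagonalizable and that the extrapolation uses exact eigenvalues. In this paper, we first prove the theorem in a few lines, with the same assumptions and constant, by evaluating the residual of a single power iterate. We then obtain from the same iterate a one-cycle bound that allows Jordan blocks and arbitrary shifts different from 1. Two examples illustrate the bounds.

## 1. Introduction

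PageRank orders the pages of the Web by the entries of the dominant eigenvector of the Google matrix [1]. The power method is the traditional way to compute this vector, but it can be slow for damping factors near 1.

Many accelerations have been studied. Kamvar et al. [2] combined successive power iterates so as to cancel subdominant eigenvectors, and Sidi [3] treated such schemes within the theory of vector extrapolation. The Arnoldi-type algorithm of Golub and Greif [4], a variant of Jia's refined Arnoldi method [5], minimizes the residual over a Krylov subspace. The Arnoldi-Extrapolation algorithm of Wu and Wei [6] alternates this minimization with an extrapolation built from Ritz values. Related algorithms and further references can be found in [7,8].

Let us recall the model. Given an $n\times n$ row stochastic matrix $\tilde P$ and a damping factor $0<\alpha<1$, the Google matrix is

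$$A=\alpha\tilde P^T+(1-\alpha)ee^T/n,\qquad e=[1,\dots,1]^T. \tag{1.1}$$

It satisfies $e^TA=e^T$, and its eigenvalues can be ordered so that $\lambda_1=1>\alpha\ge|\lambda_2|\ge\dots\ge|\lambda_n|$. The eigenvalue 1 has a positive eigenvector [9].

The main theorem of Wu and Wei [6, Theorem 3] concerns a diagonalizable $A$ and an extrapolation with the exact $\lambda_2,\lambda_3$. It bounds the next residual by a polynomial min–max quantity. Their proof, which is modeled on [5] and is the only one we know, follows an arbitrary polynomial through separate estimates for the residual and for the norm of the approximation. Afterwards they evaluate the min–max quantity by Zarantonello's lemma [10, Lemma 4.3].

Our observation is that the general polynomial is not needed. The last vector of the Krylov sequence already satisfies the bound, so the theorem is really an estimate for the power method. Testing with a monomial is a classical device for spectra in a disc [10], and we claim no novelty for the device itself.

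Section 2 describes one cycle of the algorithm. Section 3 gives the short proof and then the one-cycle bound for Jordan blocks and inexact shifts. Two examples are worked out in Section 4, and Section 5 concludes the paper.

Throughout, $n\ge4$, $m\ge1$ and $0^0=1$. We write $\mathbb P_{m-1}$ for the complex polynomials of degree at most $m-1$, $\mathcal C(0,r)$ for the circle $|\lambda|=r$, and $\sigma_{\min}(X)=\min_{\|c\|_2=1}\|Xc\|_2$.

## 2. The Arnoldi-Extrapolation algorithm for computing PageRank

Let $x^{AT}$ be the current approximation. A cycle of the algorithm takes $d\ge0$ power steps and then extrapolates with two shifts $\theta_2,\theta_3$. The result is

$$\tilde x_1=\rho^{-1}\left[A^{d+2}-(\theta_2+\theta_3)A^{d+1}+\theta_2\theta_3A^d\right]x^{AT}=\rho^{-1}A^d\varphi(A)x^{AT}, \tag{2.1}$$

where $\varphi(\lambda)=(\lambda-\theta_2)(\lambda-\theta_3)$ and $\rho>0$ is a scaling factor. The Arnoldi-type step then returns a vector that attains

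$$\tau_m=\min_{\substack{u\in\mathcal K_m(A,\tilde x_1)\\ \|u\|_2=1}}\|(A-I)u\|_2,\qquad \mathcal K_m(A,\tilde x_1)=\operatorname{span}\{\tilde x_1,A\tilde x_1,\dots,A^{m-1}\tilde x_1\}. \tag{2.2}$$

In computations the shifts are Ritz values. In the analysis of [6] they are $\lambda_2$ and $\lambda_3$.

## 3. Convergence analysis by a single power iterate

### 3.1. The main theorem

The following is Theorem 3 of [6], together with the explicit rate from Remark 4 of that paper. The eigenvectors have unit length, as is implicit in [6, (3.17)].

**Theorem 1.** *Let $A$ be diagonalizable, with a basis of eigenvectors $x_1,\dots,x_n$ of unit 2-norm corresponding to $\lambda_1,\dots,\lambda_n$. Let $x^{AT}=x_1+\sum_{j=2}^n\alpha_jx_j$, and take $\theta_2=\lambda_2$, $\theta_3=\lambda_3$ in (2.1). Put*

$$X_1=[x_1,x_4,\dots,x_n],\qquad \xi=\sum_{j=4}^n\frac{|\alpha_j|\,|\lambda_j^{d+1}-\lambda_j^d|\,|\varphi(\lambda_j)|}{|\varphi(1)|}.$$

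*Then*

$$\tau_m\le|\lambda_4|^{m-1}\frac{\xi}{\sigma_{\min}(X_1)}=\min_{\substack{q\in\mathbb P_{m-1}\\ q(1)=1}}\ \max_{\lambda\in\mathcal C(0,|\lambda_4|)}|q(\lambda)|\cdot\frac{\xi}{\sigma_{\min}(X_1)}. \tag{3.1}$$

**Proof.** Let $r=|\lambda_4|<1$. Since $\varphi(\lambda_2)=\varphi(\lambda_3)=0\ne\varphi(1)$, the subspace $\mathcal K_m(A,\tilde x_1)$ contains

$$y=\frac{\rho}{\varphi(1)}A^{m-1}\tilde x_1=x_1+\sum_{j=4}^n\lambda_j^{m-1}\,\frac{\alpha_j\lambda_j^d\varphi(\lambda_j)}{\varphi(1)}\,x_j .$$

The coefficient of $x_1$ is 1, so $\|y\|_2\ge\sigma_{\min}(X_1)>0$. The matrix $A-I$ multiplies each $x_j$ by $\lambda_j-1$, so $\|(A-I)y\|_2\le r^{m-1}\xi$. Taking $u=y/\|y\|_2$ in (2.2) gives the inequality.

For the equality, let $q(\lambda)=\sum_{i<m}q_i\lambda^i$ with $q(1)=1$. The maximum modulus principle, applied to $g(z)=\sum_{i<m}q_ir^iz^{m-1-i}$, gives

$$r^{m-1}=g(r)\le\max_{|z|=1}|g(z)|=\max_{|z|=1}|q(r/z)|,$$

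and $q(\lambda)=\lambda^{m-1}$ attains this value. $\square$

**Remark 1.** The two norm estimates above are the ones that Wu and Wei also use. Applying them to one explicit vector removes the following steps of [6, (3.15)–(3.20)]:

- the polynomial representation of the Krylov subspace;
- the factorization of $p(A)\tilde x_1$ into three factors;
- the renormalization $q=p/p(1)$;
- the passage from $\max_j|q(\lambda_j)|$ to the maximum on the circle, which tacitly uses the maximum principle.

The explicit rate now needs neither complex analysis nor Zarantonello's lemma. The second paragraph of the proof serves only to rewrite that rate in the notation of [6]. It is the usual reversed-polynomial proof of the lemma (see, e.g., [11]), included so that nothing has to be quoted.

**Remark 2.** The extremal polynomial $\lambda^{m-1}$ is monic, so (3.1) is unchanged if $\mathbb P_{m-1}$ is restricted to monic polynomials, as in the notation of [6]. If $\tilde x_1$ is real, then (3.1) also holds for the real Krylov subspace, because $y$ is a multiple of $A^{m-1}\tilde x_1$.

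### 3.2. Jordan blocks and inexact shifts

Wu and Wei ask what can be said when $A$ is not diagonalizable, and how the accuracy of the Ritz values matters [6, Section 5]. The same test vector gives an answer for a single cycle. We only have to estimate its norm by means of $e$ instead of $X_1$.

**Theorem 2.** *Let $A$ be any matrix of the form (1.1). Suppose that $e^Tx^{AT}\ne0$ and $\theta_2,\theta_3\neq1$, and put $k=d+m-1$ and $s=\varphi(A)(A-I)x^{AT}$. Then*

$$\tau_m\le\frac{\sqrt n\,\|A^ks\|_2}{|\varphi(1)|\,|e^Tx^{AT}|}\le\frac{\sqrt n\,\alpha^k\,\|s\|_1}{|\varphi(1)|\,|e^Tx^{AT}|}. \tag{3.2}$$

**Proof.** The vector $y=A^k\varphi(A)x^{AT}$ lies in $\mathcal K_m(A,\tilde x_1)$ and satisfies $(A-I)y=A^ks$. From $e^TA=e^T$ we get

$$\sqrt n\,\|y\|_2\ge|e^Ty|=|\varphi(1)|\,|e^Tx^{AT}|>0,$$

which proves the first inequality. The second is the familiar 1-norm contraction of the power method. If $e^Tw=0$, then $e^TAw=0$ and $\|Aw\|_1=\alpha\|\tilde P^Tw\|_1\le\alpha\|w\|_1$. Since $e^Ts=0$, it follows that $\|A^ks\|_2\le\|A^ks\|_1\le\alpha^k\|s\|_1$. $\square$

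**Remark 3.** Suppose, as in [6, (3.6)], that $x^{AT}=x_1+\alpha_2x_2+\alpha_3x_3+w$. Here $x_1,x_2,x_3$ are unit eigenvectors, and $w$ lies in an invariant subspace $\mathcal W$ on which $A$ has spectral radius at most $|\lambda_4|$. The vectors $x_2,x_3,w$ belong to the range of $A-I$, so they are orthogonal to $e$. Hence $|e^Tx^{AT}|=\|x_1\|_1\ge1$, and (3.2) gives

$$\tau_m\le\frac{\sqrt n}{|\varphi(1)|\,\|x_1\|_1}\left(\sum_{j=2}^3|\alpha_j|\,|\lambda_j|^k\,|\lambda_j-1|\,|\lambda_j-\theta_2|\,|\lambda_j-\theta_3|+\|A^k\varphi(A)(A-I)w\|_2\right). \tag{3.3}$$

The $j$th term of the sum carries the shift error $|\lambda_j-\theta_j|$ as a factor. For fixed data with $\lambda_4\ne0$, the last term is $\mathcal O(k^{\nu-1}|\lambda_4|^k)$, where $\nu$ is the size of the largest Jordan block of $A$ on $\mathcal W$. Asymptotic estimates of this kind are known for vector extrapolation methods [3,12].

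Under the assumptions of Theorem 1, the sum in (3.3) vanishes and the last term is at most $|\varphi(1)|\,|\lambda_4|^{m-1}\xi$. Combining the two theorems, we obtain

$$\tau_m\le\frac{|\lambda_4|^{m-1}\,\xi}{\max\{\sigma_{\min}(X_1),\ \|x_1\|_1/\sqrt n\}}\le\sqrt n\,|\lambda_4|^{m-1}\xi. \tag{3.4}$$

Ill-conditioned eigenvectors can still make $\xi$ large, through the coefficients $\alpha_j$.

## 4. Examples

Both examples are exact calculations, and neither is used in the proofs above.

**Example 1.** We show that no other test vector can improve the exponential factor in (3.1) in general. Let $m\ge3$, $n=2m$ and $\omega=\exp(\pi\mathrm i/m)$, and let $\tilde P$ be the cyclic shift. Then $A$ has orthonormal eigenvectors, with eigenvalues $1$ and $\alpha\omega^\ell$ for $1\le\ell<n$. Thus $\sigma_{\min}(X_1)=1$ and $|\lambda_4|=\alpha$.

Take $\lambda_2=\alpha\omega^2$ and $\lambda_3=\alpha\omega^{-2}$, and let $S$ index the $m$ eigenvalues with $\ell$ odd. Since $\lambda_j^d\varphi(\lambda_j)\ne0$ for $j\in S$, we can choose the $\alpha_j$ so that

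$$v:=\frac{\rho}{\varphi(1)}\tilde x_1=x_1+t\sum_{j\in S}\frac{x_j}{\lambda_j-1},\qquad t=\frac{1-\alpha}{m}.$$

Then $\xi=mt=1-\alpha$. For $u=p(A)v$ with $p(\lambda)=\sum_{i<m}p_i\lambda^i$, the discrete Parseval identity gives

$$R^2:=\|(A-I)u\|_2^2=t^2\sum_{j\in S}|p(\lambda_j)|^2=\frac{\xi^2}{m}\sum_{i<m}|p_i|^2\alpha^{2i}.$$

Applying the Cauchy–Schwarz inequality to $p(1)=\sum_{i<m} p_i$, we find

$$\|u\|_2^2\le|p(1)|^2+\frac{R^2}{(1-\alpha)^2}\le\frac{R^2}{\xi^2}\left(\frac{m\,\alpha^{-2(m-1)}}{1-\alpha^2}+1\right)\le\frac{R^2}{\xi^2}\cdot\frac{2m\,\alpha^{-2(m-1)}}{1-\alpha^2}.$$

Therefore

$$\sqrt{\frac{1-\alpha^2}{2m}}\;\alpha^{m-1}\xi\le\tau_m\le\alpha^{m-1}\xi .$$

**Example 2.** We show that (3.4) can improve on (3.1) by an arbitrarily large factor. Let $n\ge5$ and $x_1=e/\sqrt n$. Choose real unit vectors $x_2,\dots,x_n$ orthogonal to $e$, and mutually orthogonal except that $x_4^Tx_5=\cos\beta$ with $0<\beta<\pi/2$. Define $N$ by $Nx_1=0$ and $Nx_j=x_j/j$ for $j\ge2$.

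For small $t>0$, the matrix $\tilde P^T=ee^T/n+tN$ is positive and doubly stochastic. The Google matrix $A=ee^T/n+\alpha tN$ has eigenvectors $x_j$, with $\lambda_j=\alpha t/j$ for $j\ge2$. The denominator in (3.1) is $\sqrt{1-\cos\beta}$, which tends to zero with $\beta$. The denominator in (3.4) equals 1.

## 5. Conclusion and future work

The residual bound of Wu and Wei follows, with its original assumptions and constant, from one power iterate. The same iterate gives a one-cycle bound for nondiagonalizable Google matrices and for inexact shifts different from 1.

These estimates do not establish convergence of the restarted algorithm, since the Ritz values change from cycle to cycle and $\varphi(1)$ may be small. Can the Ritz values be controlled well enough to iterate (3.2)? Moreover, a bound that the power iterate already satisfies cannot measure what is gained by minimizing the residual. Which properties of real Web graphs account for that gain? We leave these questions open.
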